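\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{tcolorbox}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{A Mean Value Proof of Convergence for the Bregman Proximal Gradient
Algorithm with Extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Bregman Proximal Gradient algorithm with extrapolation (BPGe)
for nonconvex nonsmooth minimization. Zhang, Barrio, Mart\'{\i}nez, Jiang and
Cheng showed that its iterates have finite length and converge to a critical
point if a Lyapunov function has the Kurdyka--{\L}ojasiewicz (KL) property at one
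limit point. We give a short, self-contained proof of this theorem. The KL
inequality is applied at an auxiliary point, on the level set selected by the
mean value theorem. Each step is then bounded directly by one term of a
telescoping series. The proof needs no abstract convergence theorem, no recursion
between consecutive step lengths, no second derivatives of the kernel, and no
concavity of the desingularizing function.
\end{abstract}

\section{Introduction}\label{Sec:1}

Bregman proximal gradient methods apply to objectives whose smooth part lacks a
globally Lipschitz gradient. Their theory was developed in \cite{BBT} for convex
problems and in \cite{BSTV} for nonconvex ones. Extrapolation is a common way to
speed up first-order methods, and \cite{WCP} analyzes it for the nonconvex
Euclidean proximal gradient method. Zhang, Barrio, Mart\'{\i}nez, Jiang and Cheng
\cite{ZBMJC} combined the two techniques in the BPGe algorithm for the problem
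\begin{equation}\tag{P}\label{P}
\inf\{\Psi(x):=f(x)+g(x):x\in\R^d\}.
\end{equation}
Here $f:\R^d\to\R$ is continuously differentiable, $g$ is proper, lower
semicontinuous (l.s.c.) and convex, and $\inf\Psi>-\infty$. Their main result
\cite[Theorem~2]{ZBMJC} says that the iterates $x^k$ have finite length and
converge to a critical point of $\Psi$, provided that
\begin{equation}\label{F}
F(x,v):=\Psi(x)+M D_h(v,x)
\end{equation}
has the Kurdyka--{\L}ojasiewicz (KL) property at a limit point. In this formula
$D_h$ is a Bregman distance and $M>0$. Our goal is a simpler proof of that result.

The proofs known to us follow the method of Attouch, Bolte and Svaiter
\cite{ABS}. In \cite{ZBMJC}, the result is reduced to the abstract theorem of
Ochs, Chen, Brox and Pock \cite[Theorem~3.7]{OCBP}, which rests on Lemma~3.5 and
Corollary~3.6 of that paper. Similar reductions are used for the closely related
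algorithms of Mukkamala, Ochs, Pock and Sabach \cite{MOPS} and of Hien, Phan,
Gillis, Ahookhosh and Patrinos \cite{HPGAP}. The recent framework \cite{CFS}
extends the same method to kernels whose domain has a boundary.

That method applies the KL inequality at the iterates. The subgradient there is
controlled by the step just taken, whereas the decrease controls the next step.
Concavity of the desingularizing function $\psi$ then leads to a recursion of
the form
\[
\delta_{k+1}^2\le C\delta_k\big(\psi(H_k)-\psi(H_{k+1})\big),
\]
where $\delta_k$ measures a step and the Lyapunov values $H_k$ decrease to $0$.
The recursion is linearized by the arithmetic--geometric mean inequality. When
the KL property is known at only one point, it must also be carried through a
joint induction on the positions and the partial sums.

We use instead the freedom in the second variable of $F$. By the mean value
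theorem, $\psi(H_k)-\psi(H_{k+1})=\psi'(t)(H_k-H_{k+1})$ for some level $t$. We
move $v$ until $F(x^{k+1},v)=t$. At that point $F$ has a subgradient of size
$O(\sqrt{H_k-H_{k+1}})$, and the KL inequality gives at once
\[
\|x^{k+1}-x^k\|\le K\big(\psi(H_k)-\psi(H_{k+1})\big).
\]
Bounds of this form, and their use to trap a trajectory, go back to the gradient
flow argument of {\L}ojasiewicz and Kurdyka (see \cite{Kur}). For monotone
algorithms they appear in \cite{AMA} and \cite[Section~3.4]{BDLM}. Our
contribution is the choice of the auxiliary point, which yields such a bound in
the presence of extrapolation. We know of no earlier use of this choice. The
preparatory estimates are standard in kind; we prove them all and give their
sources as they occur.

Section~\ref{Sec:2} collects the definitions, and Section~\ref{Sec:3} recalls the
algorithm and lists the assumptions. Section~\ref{Sec:4} proves a descent lemma,
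the criticality of limit points, a subgradient bound, and then the theorem.

\section{Preliminaries}\label{Sec:2}

All norms are Euclidean. For a function $G$ that is finite at $z$, we write
$w\in\hat\partial G(z)$ if
$G(z')\ge G(z)+\langle w,z'-z\rangle+o(\|z'-z\|)$. The limiting subdifferential
$\partial G(z)$ consists of the limits of sequences $w_n\in\hat\partial G(z_n)$
with $z_n\to z$ and $G(z_n)\to G(z)$. The point $z$ is \emph{critical} if
$0\in\partial G(z)$.

\subsection{Bregman Distance}

\begin{definition}
The \emph{Bregman distance} of a $\mathcal C^1$ function $\phi:\R^d\to\R$ is
\[
D_\phi(p,q):=\phi(p)-\phi(q)-\langle\nabla\phi(q),p-q\rangle .
\]
\end{definition}

It is linear in $\phi$, and nonnegative when $\phi$ is convex. Expanding both
sides gives the three point identity \cite{CT}
\[
D_\phi(p,u)=D_\phi(p,q)+D_\phi(q,u)+\langle\nabla\phi(q)-\nabla\phi(u),p-q\rangle .
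\]
Hence, if $\phi$ is convex and $\nabla\phi$ is $\ell$-Lipschitz on a set
containing $q$ and $u$,
\begin{equation}\label{three}
D_\phi(p,u)\ge\max\{D_\phi(p,q),D_\phi(q,u)\}-\ell\,\|p-q\|\,\|q-u\| .
\end{equation}

\subsection{Kurdyka--{\L}ojasiewicz Property}

\begin{definition}\label{def:KL}
A proper l.s.c.\ function $G$, finite at $\bar z$, has the \emph{KL property} at
$\bar z$ if there are $\eta\in(0,\infty]$, a neighborhood $U$ of $\bar z$, and a
continuous $\psi:[0,\eta)\to[0,\infty)$ with $\psi(0)=0$, of class $\mathcal C^1$
with $\psi'>0$ on $(0,\eta)$, such that
\[
\psi'\big(G(z)-G(\bar z)\big)\,\dist(0,\partial G(z))\ge1
\]
whenever $z\in U$ and $0<G(z)-G(\bar z)<\eta$.
\end{definition}

It is customary to require also that $\psi$ be concave, as in \cite{ABS,OCBP}.
The definition printed in \cite{ZBMJC} omits this requirement, and we do not need
it. To estimate $\dist(0,\partial G)$ we use a known fact about functions that
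are calm from below (see \cite[Chapter~8]{RW}).

\begin{proposition}\label{prop:calm}
Let $G$ be l.s.c.\ and finite at $z$, and let $\kappa>0$. If
$G(z')\ge G(z)-\kappa\|z'-z\|$ for all $z'$ near $z$, then
$\dist(0,\partial G(z))\le2\kappa$.
\end{proposition}

\begin{proof}
Let $z_n$ minimize $G+n\|\cdot-z\|^2$ over a fixed small closed ball centered at
$z$. Then $n\|z_n-z\|^2\le G(z)-G(z_n)\le\kappa\|z_n-z\|$, so
$\|z_n-z\|\le\kappa/n$ and $G(z_n)\to G(z)$. For large $n$ the point $z_n$ is
interior to the ball, and so $2n(z-z_n)\in\hat\partial G(z_n)$. These vectors
have norm at most $2\kappa$, and their limit points belong to $\partial G(z)$.
\end{proof}

\section{The BPGe Algorithm}\label{Sec:3}

The following hypotheses on problem \eqref{P}, the kernel $h:\R^d\to\R$ and the
parameters are in force from now on.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}[(i)]
\item $h$ is $\mathcal C^1$ and strongly convex:
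$D_h(p,q)\ge\frac\sigma2\|p-q\|^2$ for some $\sigma>0$.
\item $Lh-f$ and $f+\mu h$ are convex, for some $L>0$ and $\mu\ge0$.
\item $\nabla f$ and $\nabla h$ are Lipschitz on bounded sets.
\item The stepsizes satisfy
$0<\underline\lambda\le\lambda_k\le\overline\lambda\le1/L$, and
$0<\rho<\underline\lambda/\overline\lambda$.
\end{enumerate}
\end{assumption}

Each item is among the hypotheses of \cite[Theorem~2]{ZBMJC}. In particular,
(ii) is contained in the smooth adaptability and relative weak convexity
assumed there.

\begin{tcolorbox}
\textbf{Algorithm BPGe} \cite{ZBMJC}. Start from $x^{-1}=x^0\in\R^d$. For
$k=0,1,\dots$, choose $\beta_k\in[0,1]$ so that $y^k:=x^k+\beta_k(x^k-x^{k-1})$
satisfies
\begin{equation}\label{search}
(\lambda_k^{-1}+\mu)\,D_h(x^k,y^k)\le\rho\lambda_k^{-1}D_h(x^{k-1},x^k),
\end{equation}
and set
\begin{equation}\label{step}
x^{k+1}:=\arg\min_{u}\big\{g(u)+\langle\nabla f(y^k),u-y^k\rangle
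+\lambda_k^{-1}D_h(u,y^k)\big\}.
\end{equation}
\end{tcolorbox}

Condition \eqref{search} is the stopping test of the line search in \cite{ZBMJC}.
It always admits $\beta_k=0$, and the way $\beta_k$ is found plays no role below.
The function in \eqref{step} is proper, l.s.c.\ and strongly convex. It therefore
has a unique minimizer, and $\Psi(x^k)$ is finite for $k\ge1$.

As in \cite{ZLS}, we read \eqref{step} as a proximal step for $\Psi$. Put
$h_k:=\lambda_k^{-1}h-f$. By Assumption~\ref{ass}, $h_k$ is convex and
\begin{equation}\label{sandwich}
0\le D_{h_k}\le(\lambda_k^{-1}+\mu)D_h .
\end{equation}
Adding the constant $f(y^k)$ to the function in \eqref{step} shows that
\begin{equation}\label{prox}
x^{k+1}\text{ minimizes }P_k:=\Psi+D_{h_k}(\cdot,y^k).
\end{equation}

\section{Convergence Analysis of BPGe}\label{Sec:4}

Let $a:=\rho/\underline\lambda$ and $b:=1/\overline\lambda$, so that $a<b$. For
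$k\ge1$ define
\[
\Delta_k:=D_h(x^{k-1},x^k),\qquad H_k:=\Psi(x^k)+\tfrac{a+b}{2}\,\Delta_k .
\]
The first lemma is a form of the descent estimate \cite[Lemma~1]{ZBMJC}. The
midpoint weight is the one used in the proof of \cite[Theorem~4.2]{HPGAP}.

\begin{lemma}\label{lem:descent}\leavevmode
\begin{enumerate}[(i)]
\item For all $k\ge0$ and $u\in\R^d$,
\begin{equation}\label{basic}
\Psi(x^{k+1})+\lambda_k^{-1}D_h(u,x^{k+1})
\le\Psi(u)+(\lambda_k^{-1}+\mu)D_h(u,y^k).
\end{equation}
\item The sequence $H_k$ is nonincreasing, and $H_k$ and $\Psi(x^k)$ have a
common finite limit $\zeta$. The numbers $s_k:=\sqrt{H_k-H_{k+1}}$ tend to $0$,
and there is $c>0$ such that, for all $k\ge1$,
\begin{equation}\label{small}
\|x^{k+1}-x^k\|+\|y^k-x^k\|\le c\,s_k,\qquad H_k-\Psi(x^{k+1})\le c\,s_k^2 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $P_k-\lambda_k^{-1}h$ is $g$ plus an affine function, hence
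convex. By \eqref{prox}, $-\lambda_k^{-1}\nabla h(x^{k+1})$ is one of its
subgradients at $x^{k+1}$. The subgradient inequality reads
$P_k(u)\ge P_k(x^{k+1})+\lambda_k^{-1}D_h(u,x^{k+1})$. Now apply \eqref{sandwich}.

(ii) Taking $u=x^k$ in \eqref{basic} and using \eqref{search} gives
$\Psi(x^{k+1})+b\Delta_{k+1}\le\Psi(x^k)+a\Delta_k$, that is,
\begin{equation}\label{decrease}
H_k-H_{k+1}\ge\tfrac{b-a}{2}\,(\Delta_k+\Delta_{k+1}).
\end{equation}
Since $H_k\ge\inf\Psi$, the sequence $H_k$ decreases to a finite limit $\zeta$.
Hence $s_k\to0$, $\Delta_k\to0$ and $\Psi(x^k)\to\zeta$. The bounds \eqref{small}
follow from \eqref{decrease}, because
\[
\tfrac\sigma2\|x^{k+1}-x^k\|^2\le\Delta_{k+1},\quad
\tfrac\sigma2\|y^k-x^k\|^2\le\Delta_k,\quad
H_k-\Psi(x^{k+1})=s_k^2+\tfrac{a+b}{2}\Delta_{k+1}.\qedhere
\]
\end{proof}

One passage to the limit in \eqref{basic} gives both the value of $\Psi$ at a
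limit point and criticality. Compare \cite[Lemma~2]{ZBMJC} and the argument for
\cite[Theorem~4.1]{HPGAP}.

\begin{lemma}\label{lem:limit}
Every limit point $\tilde x$ of $\{x^k\}$ satisfies $\Psi(\tilde x)=\zeta$ and
$0\in\partial\Psi(\tilde x)$.
\end{lemma}

\begin{proof}
If $x^{k_i}\to\tilde x$, then $y^{k_i}\to\tilde x$ by \eqref{small}. So
\eqref{basic} yields
\[
\Psi(\tilde x)\le\zeta\le\Psi(u)+(\underline\lambda^{-1}+\mu)D_h(u,\tilde x)
\qquad\text{for all }u\in\R^d,
\]
where the first inequality is lower semicontinuity. The choice $u=\tilde x$ gives
$\Psi(\tilde x)=\zeta$. Since $D_h(u,\tilde x)=o(\|u-\tilde x\|)$, the same line
says that $0\in\hat\partial\Psi(\tilde x)$.
\end{proof}

Next comes the usual relative error bound for the function $F$ of \eqref{F},
with the second argument left free. For $h\in\mathcal C^2$ one could simply
differentiate. Proposition~\ref{prop:calm} lets us avoid that assumption.

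\begin{lemma}\label{lem:slope}
Let $\nabla h$ and $\nabla h_k$ be $\ell$-Lipschitz on an open set $B$ containing
$x^{k+1}$, $y^k$ and $v$. Then
\[
\dist\big(0,\partial F(x^{k+1},v)\big)
\le2\ell\big(\|x^{k+1}-y^k\|+2M\|v-x^{k+1}\|\big).
\]
\end{lemma}

\begin{proof}
Write $x=x^{k+1}$ and $y=y^k$. For $x',v'\in B$, \eqref{prox} and \eqref{three}
give
\begin{align*}
\Psi(x')-\Psi(x)\ge D_{h_k}(x,y)-D_{h_k}(x',y)&\ge-\ell\,\|x'-y\|\,\|x'-x\|,\\
D_h(v',x')-D_h(v',x)&\ge-\ell\,\|v'-x\|\,\|x'-x\|,\\
D_h(v',x)-D_h(v,x)&\ge-\ell\,\|v-x\|\,\|v'-v\|.
\end{align*}
Add these lines with weights $1,M,M$. The left side becomes $F(x',v')-F(x,v)$.
Thus Proposition~\ref{prop:calm} applies to $F$ at $(x,v)$ for every
$\kappa>\ell(\|x-y\|+2M\|v-x\|)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $\tilde x$ be a limit point of a sequence
$\{x^k\}$ generated by BPGe. Suppose that, for some $M>0$, the function
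$F(x,v)=\Psi(x)+MD_h(v,x)$ has the KL property at $(\tilde x,\tilde x)$. Then
\begin{enumerate}[(i)]
\item $\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty$;
\item $x^k\to\tilde x$, and $0\in\partial\Psi(\tilde x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:limit}, $\tilde x$ is critical and
$F(\tilde x,\tilde x)=\zeta$. Subtracting a constant from $g$, we may assume
$\zeta=0$, so that $H_k\downarrow0$. Take $\eta,U,\psi$ from
Definition~\ref{def:KL}. Let $B$ be an open ball with center $\tilde x$ and
radius $2r$ such that $B\times B\subset U$. Since
$\lambda_k\ge\underline\lambda$, the maps $\nabla h$ and $\nabla h_k$, $k\ge0$,
have a common Lipschitz constant $\ell$ on $B$. Put
\[
c':=\sqrt{2c/(M\sigma)},\qquad C:=2\ell(c+2Mc'),\qquad K:=cC,
\]
and choose $k_0\ge1$ such that $H_k<\eta$ and $(c+c')s_k<r$ for all $k\ge k_0$.
We claim that
\begin{equation}\label{key}
\|x^{k+1}-x^k\|\le K\big(\psi(H_k)-\psi(H_{k+1})\big)
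\quad\text{if }k\ge k_0\text{ and }\|x^k-\tilde x\|\le r .
\end{equation}

If $s_k=0$, both sides vanish. Otherwise the mean value theorem gives
$t\in(H_{k+1},H_k)\subset(0,\eta)$ with
\[
\psi(H_k)-\psi(H_{k+1})=\psi'(t)\,s_k^2 .
\]
The continuous function $F(x^{k+1},\cdot)$ is unbounded above, and its value at
$x^{k+1}$ is $\Psi(x^{k+1})\le H_{k+1}<t$. Hence there is a point $v$ with
$F(x^{k+1},v)=t$. By \eqref{small},
\[
\tfrac{M\sigma}{2}\|v-x^{k+1}\|^2\le MD_h(v,x^{k+1})=t-\Psi(x^{k+1})\le c\,s_k^2,
\]
so $\|v-x^{k+1}\|\le c's_k$. The points $x^{k+1}$, $y^k$ and $v$ are thus within
$(c+c')s_k<r$ of $x^k$, and they lie in $B$. The KL inequality at $(x^{k+1},v)$
and Lemma~\ref{lem:slope} give
\[
1\le\psi'(t)\,\dist\big(0,\partial F(x^{k+1},v)\big)\le C\psi'(t)\,s_k .
\]
Therefore $\|x^{k+1}-x^k\|\le c\,s_k\le K\psi'(t)s_k^2$, which is \eqref{key}.

For $k\ge k_0$ let $V_k:=\|x^k-\tilde x\|+K\psi(H_k)$. By \eqref{key},
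$V_k\le r$ implies $V_{k+1}\le V_k$. Since $\tilde x$ is a limit point and
$\psi(H_k)\to0$, we have $V_N\le r$ for some $N\ge k_0$. Hence $V_k\le r$ for all
$k\ge N$, and summing \eqref{key} yields
\[
\sum_{k=N}^\infty\|x^{k+1}-x^k\|\le K\psi(H_N)<\infty .
\]
So $\{x^k\}$ converges, and its limit is the limit point $\tilde x$.
\end{proof}

\begin{remark}
Theorem~\ref{thm} contains \cite[Theorem~2]{ZBMJC}. That statement restricts $M$
to $(\rho/\underline\lambda,\,1/\overline\lambda\,]$. It also assumes that $\Psi$
is supercoercive and that $\partial(\nabla h)$ has bounded selections on bounded
sets. None of these conditions was used above. Coercivity is useful only for
ensuring that a limit point exists, through the bound $\Psi(x^k)\le H_1$ for
$k\ge1$.
\end{remark}

\section{Conclusions}

We have proved the convergence theorem for BPGe directly from the definitions.
The second argument of the Lyapunov function normally stores the previous
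iterate. Here it is moved to the level that the mean value theorem prescribes, so
that the step, the subgradient and the decrease are all controlled by the single
number $s_k$. The KL inequality then becomes the telescoping bound \eqref{key},
for every $M>0$ and whether or not $\psi$ is concave.

\end{document}
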